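\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bt{\mathbf{t}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bbg{\mathbf{g}}
\def\bbh{\mathbf{h}}
\def\R{\mathbb{R}}
\def\bcero{\mathbf{0}}
\def\buno{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title[A short convergence proof]{Convergence of a fixed point method for constrained optimization through a telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short convergence proof for Pedregal's fixed point algorithm for convex programs. It treats all constraints at once, by telescoping the reciprocals of the multipliers. For a strictly convex cost, the case to which the original argument reduces, the iterates converge to the minimizer with no constraint qualification. For a merely convex cost, the values converge to the optimal value and weighted means of the iterates approach the solution set. An explicit example shows that the original theorem, as stated, is false in that generality: the iterates may have an infeasible cluster point.
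\end{abstract}

\maketitle

{\bf Key Words.} Convex programming, exponential multiplier method, averaged iterates.

\vspace{10pt} {\bf AMS(MOS) subject classifications.} 65K05, 90C25.

\section{Introduction}
Consider the mathematical program
\begin{equation}\label{prob}
\hbox{Minimize in }\bx\in\R^N:\quad f(\bx)\quad\hbox{subject to}\quad \bbg(\bx)\le\bcero,
\end{equation}
where $\bbg=(g_1,\dots,g_m)$ and vector inequalities are componentwise. Write $f^*$ for its optimal value and $S$ for its set of global minimizers. Pedregal \cite{pedregal} associates with \eqref{prob} the master function
$$
L(\bx,\by)=f(\bx)+\sum_{k=1}^m e^{y^{(k)}g_k(\bx)},\qquad \by>\bcero.
$$
With $\bx(\by)$ denoting a minimizer of $L(\cdot,\by)$ over $\R^N$, his algorithm is the following.
\begin{enumerate}
\item Choose any $\by_0>\bcero$.
\item For $j=0,1,2,\dots$, put
\begin{equation}\label{alg}
\bx_{j+1}=\bx(\by_j),\qquad t_j^{(k)}=y_j^{(k)}g_k(\bx_{j+1}),\qquad y_{j+1}^{(k)}=y_j^{(k)}e^{t_j^{(k)}}.
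\end{equation}
\end{enumerate}
We study the infinite sequence so generated.\footnote{In \cite{pedregal} the run stops when $\sum_k t_j^{(k)}=0$. This test has to be applied to each component separately. Indeed, for $f(x)=\frac12(x-1-e-e^{-1})^2$, $\bbg(x)=(x,x-2)$ and $\by_0=\buno$, the sum vanishes at the infeasible point $x_1=1$. If every $t_j^{(k)}$ vanishes, then $\bx_{j+1}\in S$ by \eqref{lagr} below.}

\begin{definition}[\cite{pedregal}]
Problem \eqref{prob} is well-balanced if $\bx(\by)$ is feasible as soon as every component of $\by$ is large enough.
\end{definition}

The main theorem of \cite{pedregal} (Theorem 1.2 there) asserts that the algorithm converges to a global minimizer under three hypotheses:
\begin{enumerate}
\item[(H1)] $f$ and the $g_k$ are smooth and convex;
\item[(H2)] $L(\cdot,\by)$ is coercive for each $\by>\bcero$;
\item[(H3)] the problem is well-balanced.
\end{enumerate}
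Its proof starts by adding $(\epsilon/2)|\bx|^2$ to $f$, so as to assume that $f$ is strictly convex. This changes the iterates, and the reduction cannot be justified, because the assertion is false in its stated generality. It fails even if convergence is only taken to mean that all cluster points are minimizers.

\begin{proposition}\label{counter}
There is a problem in $\R^2$ with $C^\infty$ data, satisfying {\rm(H1)--(H3)} and with every $L(\cdot,\by)$ strictly convex, for which the sequence $\bx_j$ generated from $\by_0=\buno$ has an infeasible cluster point.
\end{proposition}

We therefore prove the theorem in the following corrected form.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}. Then $S$ is non-empty and compact, and every run of \eqref{alg} has these properties.
\begin{enumerate}
\item[(a)] $f(\bx_j)\to f^*$, and each cluster point of $\by_j$ is a Karush-Kuhn-Tucker multiplier. There are weights $\lambda_j$, computed along the run and non-increasing to a positive limit, such that
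$$
\dist(\overline\bx_n,S)\to0,\qquad \overline\bx_n=\frac{\lambda_1\bx_1+\dots+\lambda_n\bx_n}{\lambda_1+\dots+\lambda_n}.
$$
In particular, if $\bx_j$ converges, its limit is a global minimizer.
\item[(b)] If $f$ is strictly convex, $\bx_j$ converges to the global minimizer.
\item[(c)] If each $g_k$ takes a negative value somewhere, then $\bx_j$ and $\by_j$ are bounded, and all cluster points of $\bx_j$ lie in the affine hull of $S$. Hence $\bx_j$ converges to the global minimizer whenever this is unique, and $\by_j$ converges whenever the multiplier is unique.
\end{enumerate}
For {\rm(a)} and {\rm(b)}, hypothesis {\rm(H3)} can be weakened to the existence of a feasible point.
\end{theorem}

Part (b) is the original theorem in the setting where its proof is carried out. That proof differentiates $\bx(\by)$ implicitly, studies one constraint, passes to two by intersecting graphs, and leaves the general case to analogy. Ours occupies Sections \ref{prel} and \ref{conv}, uses only first derivatives, and is the same for every $m$. The last two sections go beyond strict convexity: Section \ref{uniq} proves (c), and Section \ref{several} proves Proposition \ref{counter}. We leave undecided whether $\bx_j$ must converge when the minimizer is unique, $f$ is not strictly convex, and some $g_k$ is non-negative everywhere. Nor do we claim that $\by_j$ converges when there are several multipliers.

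The closest earlier analysis we know is that of Tseng and Bertsekas \cite{tb} for the exponential method of multipliers \cite{kb}, which minimizes $f+\sum_k (y^{(k)}/c_k)e^{c_kg_k}$. Algorithm \eqref{alg} is the choice $c_k=y^{(k)}$, so that here the penalty parameters may tend to zero. The monotonicity of the dual values and the averaging of the iterates are borrowed from that theory; see \cite{laude} for recent results on averages. There one telescopes $\log y^{(k)}$, whereas we telescope $1/y^{(k)}$. This is suggested by proximal methods with a logarithmic kernel \cite{dmt,im}, with which \eqref{alg} agrees to first order in $\bt_j$. The higher order terms are absorbed in an infinite product, a standard device \cite{rs}. Our example is inspired by the oscillating central paths of \cite{ggk,bp}, and by the use of redundant constraints to bend such paths \cite{dtz}. No result from these works or from \cite{pedregal} is used below.

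\section{Two preliminary facts}\label{prel}
In this section and the next we assume only (H1), (H2), and that a feasible point exists, as it does under (H3).

\begin{lemma}\label{compact}
The set $S$ is non-empty and compact. If $\limsup f(\bz_n)\le f^*$ and $\limsup g_k(\bz_n)\le0$ for all $k$, then $\dist(\bz_n,S)\to0$ and $f(\bz_n)\to f^*$.
\end{lemma}
\begin{proof}
For such a sequence $L(\bz_n,\buno)$ is bounded above, so $\bz_n$ is bounded by (H2). Each cluster point is feasible with cost at most $f^*$, and so lies in $S$. The first assertion follows on applying this to a minimizing sequence and to sequences in $S$.
\end{proof}

For $j\ge1$, the equation $\nabla_\bx L(\bx_j,\by_{j-1})=\bcero$ reads
\begin{equation}\label{stat}
\nabla f(\bx_j)+\sum_k y_j^{(k)}\nabla g_k(\bx_j)=\bcero.
\end{equation}
Thus $\bx_j$ minimizes the convex function $f+\by_j\cdot\bbg$:
\begin{equation}\label{lagr}
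d_j:=f(\bx_j)+\by_j\cdot\bbg(\bx_j)\le f(\bx)+\by_j\cdot\bbg(\bx)\quad\hbox{for all }\bx\in\R^N.
\end{equation}

\begin{lemma}\label{ascent}
The sequence $d_j$ is non-decreasing, with limit $d\le f^*$. Moreover $\sum_j|\bt_j|^2<\infty$, $\by_j\cdot\bbg(\bx_j)\to0$, and $f(\bx_j)\to d$.
\end{lemma}
\begin{proof}
Taking $\bx\in S$ in \eqref{lagr} gives $d_j\le f^*$. Taking $\bx=\bx_{j+1}$ gives
\begin{equation}\label{gain}
d_{j+1}-d_j\ge(\by_{j+1}-\by_j)\cdot\bbg(\bx_{j+1})=\sum_k t_j^{(k)}\bigl(e^{t_j^{(k)}}-1\bigr).
\end{equation}
Since $t(e^t-1)\ge\frac12\min\{t^2,1\}$ for all real $t$, the $d_j$ are non-decreasing and $\sum_j|\bt_j|^2<\infty$. Finally,
$$
d_{j+1}-f(\bx_{j+1})=\by_{j+1}\cdot\bbg(\bx_{j+1})=\sum_k t_j^{(k)}e^{t_j^{(k)}},
$$
which tends to zero.
\end{proof}

\section{The convergence proof}\label{conv}
\begin{proof}[Proof of Theorem \ref{main}(a)]
Directly from \eqref{alg},
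\begin{equation}\label{key}
g_k(\bx_{j+1})+\frac1{y_{j+1}^{(k)}}=\frac{t_j^{(k)}+e^{-t_j^{(k)}}}{y_j^{(k)}}\le\frac{\kappa_j}{y_j^{(k)}},
\qquad \kappa_j:=\max_k\bigl(t_j^{(k)}+e^{-t_j^{(k)}}\bigr).
\end{equation}
Put $\lambda_0=1$ and $\lambda_{j+1}=\lambda_j/\kappa_j$. As $1\le\kappa_j=1+O(|\bt_j|^2)$, Lemma \ref{ascent} shows that $\lambda_j$ is non-increasing with a limit $\lambda>0$. After multiplication by $\lambda_{j+1}$, inequality \eqref{key} telescopes:
$$
\sum_{j=1}^n\lambda_jg_k(\bx_j)\le\frac1{y_0^{(k)}}-\frac{\lambda_n}{y_n^{(k)}}.
$$
By convexity, and because $n\lambda\le\lambda_1+\dots+\lambda_n\le n$,
\begin{equation}\label{mean}
g_k(\overline\bx_n)\le\frac1{n\lambda y_0^{(k)}}-\frac{\lambda}{ny_n^{(k)}}.
\end{equation}
Hence $\limsup g_k(\overline\bx_n)\le0$. Convexity also gives $\limsup f(\overline\bx_n)\le\lim f(\bx_j)=d\le f^*$. By Lemma \ref{compact}, $\dist(\overline\bx_n,S)\to0$ and $d=f^*$.

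If $\bu$ is a cluster point of $\by_j$, passing to the limit in \eqref{lagr} yields
\begin{equation}\label{mult}
f^*\le f(\bx)+\bu\cdot\bbg(\bx)\quad\hbox{for all }\bx\in\R^N.
\end{equation}
So every $\bx^*\in S$ satisfies $\bu\cdot\bbg(\bx^*)=0$ and minimizes $f+\bu\cdot\bbg$. That is, $\bu$ is a multiplier.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $\bx^*\in S$. If $\bz=(1-\theta)\bx^*+\theta\bx_j$ with $0\le\theta\le1$, then $\bbg(\bz)\le\theta\bbg(\bx_j)$. By \eqref{lagr} and convexity,
$$
d_j-|\by_j\cdot\bbg(\bx_j)|\le f(\bz)\le\max\{f^*,f(\bx_j)\},
$$
and both bounds tend to $f^*$. Suppose that $|\bx_j-\bx^*|\ge r>0$ along a subsequence, and let $\bw$ be a cluster point of the corresponding unit vectors $(\bx_j-\bx^*)/|\bx_j-\bx^*|$. Then $f(\bx^*+s\bw)=f^*$ for $0\le s\le r$, which contradicts strict convexity.
\end{proof}

\section{The case of a unique minimizer}\label{uniq}
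We now assume (H1)--(H3), and that each $g_k$ is negative somewhere. The idea is that the negative term in \eqref{mean}, unused so far, can offset the infeasibility of $\bx_{n+1}$. This requires a rate for $\bt_n$.

\begin{lemma}\label{rate}
The sequence $\by_j$ is bounded, and there is $K>0$ with $|\bt_j|\le K/j$ for all $j\ge1$.
\end{lemma}
\begin{proof}
Suppose that some $g_k$ vanishes on the whole feasible set. Take $\by$ with large components, and obtain $\by'$ from it by doubling $y^{(k)}$. The functions $L(\cdot,\by)$ and $L(\cdot,\by')$ agree on the feasible set, where by (H3) both attain their global minima. So $\bx(\by)$ minimizes both. Subtracting their gradients gives $\nabla g_k(\bx(\by))=\bcero$, whence $g_k\ge0$ everywhere, contrary to assumption. Thus each $g_k$ is negative at some feasible point, and the mean $\hat\bx$ of these $m$ points has $\bbg(\hat\bx)<\bcero$. Now $d_1\le d_j\le f(\hat\bx)+\by_j\cdot\bbg(\hat\bx)$ shows that $\by_j$ is bounded.

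Put $\bv_j=(y_j^{(k)}g_k(\bx_j))_k$ and $\rho_j=|\bv_j|$. We claim that
\begin{equation}\label{gap}
f^*-d_j\le\sqrt m\,\rho_j\quad\hbox{for all large }j.
\end{equation}
Otherwise the inequality fails along a subsequence on which $\by_j$ has a limit $\bu$. Far along it $\bcero\le\bu\le2\by_j$, so \eqref{mult} gives $f^*-d_j\le(\bu-\by_j)\cdot\bbg(\bx_j)\le\sum_k|v_j^{(k)}|\le\sqrt m\,\rho_j$, a contradiction.

Next put $\bbh_j=(e^{t_j^{(k)}}-1)_k$. By \eqref{gain}, and by \eqref{lagr} for the index $j+1$ at $\bx=\bx_j$,
$$
\bbh_j\cdot\bt_j\le d_{j+1}-d_j\le(\by_{j+1}-\by_j)\cdot\bbg(\bx_j)=\bbh_j\cdot\bv_j.
$$
Since $v_{j+1}^{(k)}=t_j^{(k)}e^{t_j^{(k)}}$ and $\bt_j\to\bcero$, both $\bt_j$ and $\bbh_j$ equal $\bv_{j+1}+O(\rho_{j+1}^2)$. Hence, for some $C>0$ and all large $j$,
$$
\rho_{j+1}^2(1-C\rho_{j+1})\le d_{j+1}-d_j\le\rho_j\rho_{j+1}(1+C\rho_{j+1}).
$$
For large $j$ this gives $d_{j+1}-d_j\ge\frac12\rho_{j+1}^2$ and $\rho_j\ge\rho_{j+1}-2C\rho_{j+1}^2$. The non-negative numbers $E_j=\rho_j+(4C+2)(f^*-d_j)$ tend to zero and therefore satisfy
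$$
E_j-E_{j+1}\ge\rho_{j+1}^2\ge cE_{j+1}^2,
$$
where $c>0$ comes from \eqref{gap}. Either they eventually vanish, or $1/E_{j+1}-1/E_j\ge c/(1+cE_{j+1})\ge c/2$ for large $j$. In both cases $E_j=O(1/j)$, and so $|\bt_j|=O(\rho_{j+1})=O(1/j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
By the lemma, $g_k(\bx_{n+1})\le K/(ny_n^{(k)})$. Together with \eqref{mean} and convexity, this shows that
$$
\bz_n=\frac{K\overline\bx_n+\lambda\bx_{n+1}}{K+\lambda}
\quad\hbox{satisfies}\quad g_k(\bz_n)\le\frac1{n\lambda y_0^{(k)}}.
$$
Also $\limsup f(\bz_n)\le f^*$ by part (a). By Lemma \ref{compact}, $\bz_n$ approaches the compact set $S$, as does $\overline\bx_n$. Therefore $\bx_{n+1}=\bz_n+(K/\lambda)(\bz_n-\overline\bx_n)$ is bounded, and its cluster points lie in the affine hull of $S$.
\end{proof}

\section{The case of several minimizers}\label{several}
When $S$ is a segment, the iterates can overshoot one of its ends infinitely often.

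\begin{proof}[Proof of Proposition \ref{counter}]
Fix a convex $\psi\in C^\infty(\R)$ that vanishes exactly on $(-\infty,0]$ and has $\psi'=1$ on $[1,\infty)$. Thus $0\le\psi'\le1$. For $\bx=(p,q)$ put
\begin{gather*}
f(p,q)=\psi(p-1)+\sum_{i=0}^\infty\frac{\psi(8^iq+p-3)+4\psi(8^iq-p-5)}{8^i\,i!},\\
g_1=-p,\qquad g_2=\dots=g_{101}=-q.
\end{gather*}

{\it The hypotheses.} The terms of the series vanish at the origin, and their derivatives of order $r\ge1$ are uniformly $O(8^{ri}/i!)$. So $f$ is $C^\infty$, convex and non-negative, and $|\nabla f|\le M$ for some $M$. The exponentials make $L(\cdot,\by)$ strictly convex. It is coercive because
$$
L(\bx,\by)\ge\psi(p-1)+e^{-y^{(1)}p}+\psi(q+p-3)+e^{-y^{(2)}q}.
$$
At $\bx(\by)$ we have $y^{(1)}e^{-y^{(1)}p}=\partial_pf\le M$ and $y^{(2)}e^{-y^{(2)}q}\le\partial_qf\le M$. This forces $p,q>0$ once all $y^{(k)}>M$, so the problem is well-balanced. Finally $S=[0,1]\times\{0\}$, and $f$ and $\nabla f$ vanish there.

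{\it The iteration.} The last hundred components of $\by_j$ remain equal. Write $\bx_j=(p_j,q_j)$, $\sigma_j=1/y_j^{(1)}$ and $\tau_j=1/y_j^{(2)}$. Then \eqref{stat} and \eqref{alg} become
\begin{equation}\label{dyn}
\nabla f(\bx_j)=\Bigl(\frac1{\sigma_j},\frac{100}{\tau_j}\Bigr),\qquad
\sigma_j=\sigma_{j-1}e^{p_j/\sigma_{j-1}},\qquad \tau_j=\tau_{j-1}e^{q_j/\tau_{j-1}}.
\end{equation}
In particular no $\bx_j$ belongs to $S$, so no stopping test can return a minimizer.

Suppose that all cluster points of $\bx_j$ are feasible. By Theorem \ref{main}(a) and (c), $\dist(\bx_j,S)\to0$. Then $\sigma_j,\tau_j\to\infty$ by \eqref{dyn}, and
\begin{equation}\label{steps}
\sigma_j-\sigma_{j-1}=(1+o(1))p_j\ge-o(1),\qquad \tau_j-\tau_{j-1}=(1+o(1))q_j\to0.
\end{equation}
For large $j$ we have $-\frac12<p_j<2$, and also $q_j>0$, since otherwise $\partial_qf(\bx_j)=0$. So $\tau_j$ is eventually increasing. For large $i$, consider the block of consecutive indices
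$$
W=\{j:\ 25\,i!\le\tau_j\le100\,i!\},
$$
and put
$$
T=8^i\,i!,\qquad \alpha_j=\psi'(8^iq_j+p_j-3),\qquad \beta_j=\psi'(8^iq_j-p_j-5).
$$
From here on, asymptotic notation refers to $i\to\infty$, uniformly for $j\in W$.

On $W$ we have $\alpha_j+4\beta_j\le i!\,\partial_qf(\bx_j)\le4$. Hence $8^iq_j<8$, for otherwise $\alpha_j=\beta_j=1$. The terms of the series with index less than $i$ therefore vanish near $\bx_j$. Those with index greater than $i$ contribute $O(1/i)$ to $i!\,\partial_qf$ and to $T\,\partial_pf$. Thus
\begin{equation}\label{block}
\alpha_j+4\beta_j=\frac{100\,i!}{\tau_j}+o(1),\qquad
\alpha_j-4\beta_j=\frac T{\sigma_j}-T\psi'(p_j-1)+o(1).
\end{equation}
Let $J$ be the last index in $W$. We draw three consequences.
\begin{enumerate}
\item On $W$ we have $\alpha_j+4\beta_j>0$, so $8^iq_j>\min\{3-p_j,5+p_j\}>1$. By \eqref{steps}, $W$ has $O(T)$ elements, and so the decreases of $\sigma_j$ within $W$ add up to $o(T)$.
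\item While $25\,i!\le\tau_j\le40\,i!$, we have $\alpha_j-4\beta_j\le2-(\alpha_j+4\beta_j)\le-\frac12+o(1)$. By \eqref{block}, $\psi'(p_j-1)>0$, that is, $p_j>1$. Since $q_j<8^{1-i}$, there are at least $(\frac{15}8-o(1))T$ such indices, and each raises $\sigma_j$ by at least $1-o(1)$. In view of (1), $\sigma_J\ge(\frac{15}8-o(1))T$.
\item At the last index, $\alpha_J+4\beta_J=1+o(1)$. Either $\beta_J=0$, or else $8^iq_J+p_J-3>2p_J+2>1$ and $\alpha_J=1$. In both cases $\alpha_J-4\beta_J=1+o(1)$, and \eqref{block} gives $\sigma_J\le(1+o(1))T$.
\end{enumerate}
The last two conclusions are incompatible for large $i$. Hence some cluster point of $\bx_j$ is infeasible.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bp} J. Bolte, E. Pauwels, \textit{Curiosities and counterexamples in smooth convex optimization}, arXiv:2001.07999, 2020.

\bibitem{dmt} A. De Marchi, Y. Malitsky, A. B. Taylor, \textit{Mirror descent algorithms with logarithmic barriers}, arXiv:2608.22834, 2026.

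\bibitem{dtz} A. Deza, T. Terlaky, Y. Zinchenko, \textit{Central path curvature and iteration-complexity for redundant Klee--Minty cubes}, Advances in Mechanics and Mathematics, 17, Springer, 223--256.

\bibitem{ggk} J. C. Gilbert, C. C. Gonzaga, E. Karas, \textit{Examples of ill-behaved central paths in convex optimization}, Math. Program. 103 (2005), 63--94.

\bibitem{im} A. N. Iusem, R. D. C. Monteiro, \textit{On dual convergence of the generalized proximal point method with Bregman distances}, Math. Oper. Res. 25 (2000), 606--624.

\bibitem{kb} B. W. Kort, D. P. Bertsekas, \textit{A new penalty function method for constrained minimization}, Proc. IEEE Conference on Decision and Control, New Orleans, 1972, 162--166.

\bibitem{laude} E. Laude, \textit{All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization}, arXiv:2602.15710, 2026.

\bibitem{pedregal} P. Pedregal, \textit{Constrained optimization through fixed point techniques}, arXiv:1409.5249, 2014.

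\bibitem{rs} H. Robbins, D. Siegmund, \textit{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, New York, 1971, 233--257.

\bibitem{tb} P. Tseng, D. P. Bertsekas, \textit{On the convergence of the exponential multiplier method for convex programming}, Math. Program. 60 (1993), 1--19.
\end{thebibliography}
\end{document}
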